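# ON DYKSTRA'S ITERATIVE FITTING PROCEDURE WITH POPULATION BOUNDS AND RANDOM MARGINS

Claude

*Autonomous unpublished manuscript*

This paper finds the exact distribution of the table produced by Dykstra's procedure when a connected two-way population table is both the initial array and the upper bound, and the margins are uniformly distributed over all feasible values. The sampling fractions are generated by independent uniform variables on a random spanning tree. For an $m\times n$ population with no empty cells, we obtain a formula for the probability that classical iterative proportional fitting respects the bounds. It is $3/4$ in the $2\times2$ case and never exceeds $(m+n-1)/mn$. We also bound the probability of slow asymptotic convergence and prove a limit theorem for large tables with comparable dimensions and comparable cell sizes.

*Key words and phrases.* Iterative fitting procedure, I-projection, sample allocation, random spanning tree, zonotope.

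**1. Introduction.** Winkler (1990) illustrated Dykstra's (1985) procedure with a problem of sample allocation, in which a two-way population table is scaled to prescribed row and column sample sizes. In his example, classical iterative proportional fitting assigns to two cells more units than the population contains. Dykstra's procedure, with population counts as upper bounds, corrects this. One of the two cells ends at its bound and the other ends below it.

We ask how typical this is. Of all the margins that a sample from a given population can have, what proportion can the classical method fit? How many cells end at their bounds, and are they the cells that overflowed? How fast does the procedure converge?

Our answers come from one representation. When the margins are uniformly distributed, the logarithms of the scaling factors form a random walk indexed by a random spanning tree of the table (Theorem 2.1). If no cell is empty, the degrees of the tree give the probability that the classical method suffices (Theorem 3.1). The paths of the tree give the probability that a cell ends at its bound (Theorem 3.2), and they control the asymptotic rate of convergence (Theorem 4.1). In large tables with comparable dimensions and cell sizes, half of the cells end at their bounds, and the classical method overflows in only a fraction $1-\ln 2$ of these (Theorem 5.2).

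The closest earlier work that we know concerns linear programming. Dyer and Frieze (1994) tile a zonotope by the optimal bases of a linear program, and Gautier, Bardenet and Valko (2017) use the tiling to turn a uniform point into a random spanning tree. There the tree is the set of variables lying strictly between their bounds. For the I-projection all cells may lie strictly between their bounds, and the tree is a hidden variable. Work on random matrix scaling, such as Landa (2022) and Duan, Lyu and Powell (2026), takes the table to be random and the margins to be fixed, and has no upper bounds. The bounded procedure is also used in optimal transport [Benamou et al. (2015)].

Let $N$ be a nonnegative $m\times n$ array, where $m,n\ge2$, and let $X$ be the set of cells $e=(i,j)$ with $N_e>0$. All tables are arrays on $X$, operations on them are pointwise, and a subscript $+$ denotes summation. We regard the rows and columns as the vertices of a bipartite graph with edge set $X$, and *we assume throughout that this graph is connected*. Put $D=m+n-1$.

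A *sample table* is a real table $x$ with $0\le x\le N$. Its margins are $a_i=x_{i+}$ and $b_j=x_{+j}$. Omitting the redundant $b_n$, we write the margins as $Ax\in\mathbb R^D$, where $A$ is the incidence matrix of the graph with one row deleted. The feasible margins form the convex polytope
$$Z=\{Ax:0\le x\le N\}.$$
The matrix $A$ is totally unimodular. In particular, a set of $D$ columns has determinant $\pm1$ if the corresponding cells form a spanning tree, and $0$ otherwise.

Given margins in $Z$, the *bounded fit* is the unique sample table $x$ with these margins that minimizes
$$I(x\|N)=\sum_e x_e\ln(x_e/N_e).\tag{1.1}$$
The *classical fit* $y$ is the minimizer when the upper bounds are dropped. It is the limit of iterative proportional fitting [Csiszár (1975)]. We say that cell $e$ *overflows* if $y_e>N_e$ and that it is *full* if $x_e=N_e$.

The only convergence theorem we need is the entropy case of Theorem 3.2 of Bauschke and Lewis (2000).

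THEOREM 1.1 (Bauschke and Lewis). *Let $E_1,\dots,E_t$ be closed, convex sets of nonnegative tables, all having the same total. If their intersection contains a strictly positive table, then Dykstra's algorithm, started at any strictly positive table, converges to the I-projection of that table onto the intersection.*

The next section describes the procedure and proves the representation. Sections 3–5 give the consequences, and Section 6 returns to Winkler's data. Under the uniform distribution on $Z$ the total sample size is random, with mean $N_{++}/2$. Our formulas describe the whole set of feasible margins and are not asserted for a fixed sample size.

**2. The procedure.** Fix margins $(a,b)$ in the interior of $Z$. Let $E_1$ and $E_2$ be the sets of nonnegative tables with row sums $a$ and with column sums $b$, respectively. Let $E_3$ be the set of sample tables with total $a_+$. The I-projections onto $E_1$ and $E_2$ are row and column scalings. Dykstra's corrections for these two sets are row and column factors, which the scalings absorb. His algorithm therefore takes the following form.

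DYKSTRA'S ALGORITHM.

*Initialization.* Let $s_0=p_0=N$.

*Induction.* For $l\ge1$, obtain $p_l'$ from $p_{l-1}$ by scaling the rows to $a$ and then the columns to $b$. Let
$$s_l=p_l'\,s_{l-1}/p_{l-1},\qquad p_l=\min(N,\lambda_ls_l),$$
where $\lambda_l$ is the unique positive number for which $p_l$ has total $a_+$.

Let $\Theta$ be the space of *additive* tables $\theta_{ij}=\alpha_i+\beta_j$. With $\beta_n=0$, the remaining $\alpha_i$ and $\beta_j$ are coordinates on $\Theta$. For any spanning tree, the entries of $\theta$ on the tree are also coordinates, and the change of coordinates has determinant $\pm1$. Define
$$x(\theta)=N\min(1,\exp\theta).\tag{2.1}$$

LEMMA 2.1. *For each $\theta\in\Theta$, the table $x(\theta)$ is the bounded fit to its own margins, and $N\exp\theta$ is the classical fit to its own margins. For margins in the interior of $Z$, the two fits have these respective forms, and $p_l$ converges to the bounded fit.*

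PROOF. Let $x=x(\theta)$ and let $x'$ be a sample table with the same margins. Then $x'-x$ is orthogonal to $\Theta$. By convexity,
$$I(x'\|N)-I(x\|N)\ge\sum_e(x'_e-x_e)\min(0,\theta_e)=\sum_{\theta_e>0}(N_e-x'_e)\theta_e\ge0.$$

An interior point of $Z$ is the image under $A$ of a table lying strictly between $0$ and $N$, so Theorem 1.1 applies. The bounded fit $x$ is strictly positive, since otherwise (1.1) would have derivative $-\infty$ in the direction of that table. The Kuhn–Tucker conditions now give $\ln(x/N)=\theta-\mu$, where $\theta\in\Theta$, $\mu\ge0$ and $\mu(N-x)=0$. Thus $x=x(\theta)$. The same arguments without the upper bounds give the assertions about the classical fit. □

For a spanning tree $T$, put $N(T)=\prod_{e\in T}N_e$, and let $\tau=\sum_TN(T)$. The *random tree* takes the value $T$ with probability $N(T)/\tau$.

THEOREM 2.1. *For almost all margins in $Z$ there is exactly one $\theta\in\Theta$ such that $x(\theta)$ is the bounded fit. If the margins are uniformly distributed on $Z$, then $\theta$ has the following distribution. Choose the random tree $T$, choose independent uniform variables $U_e$ on $(0,1)$ for $e\in T$, and take the unique additive table satisfying*
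$$\theta_e=\ln U_e\quad\textit{for all }e\in T.\tag{2.2}$$

PROOF. Let $\Phi(\theta)=Ax(\theta)$ and $S(\theta)=\{e:\theta_e<0\}$. The map $\Phi$ is Lipschitz, and it is smooth wherever no entry of $\theta$ vanishes. Its derivative there is $A\Lambda A^{\mathsf T}$, where $\Lambda$ is diagonal with entries $N_e\exp(\theta_e)1\{\theta_e<0\}$. By the Cauchy–Binet formula,
$$\det\Phi'(\theta)=\sum_TN(T)\prod_{e\in T}\exp(\theta_e)1\{\theta_e<0\}.\tag{2.3}$$

Let $\Theta_0$ be the open set on which no entry vanishes and $S(\theta)$ contains a spanning tree. The determinant is positive on $\Theta_0$. The image of the hyperplanes $\{\theta_e=0\}$ is null because $\Phi$ is Lipschitz. On the rest of $\Theta\setminus\Theta_0$ the determinant vanishes, so that image is null by Sard's theorem. By Lemma 2.1, $\Phi(\Theta_0)$ therefore has full measure in $Z$.

Suppose that $\theta\in\Theta_0$, $\theta'\in\Theta$ and $\Phi(\theta')=\Phi(\theta)$. Lemma 2.1 and uniqueness of the bounded fit give $x(\theta')=x(\theta)$. Hence $\theta'=\theta$ on $S(\theta)$. This set contains a spanning tree, so $\theta'=\theta$. This proves the uniqueness assertion and shows that $\Phi$ is a diffeomorphism of $\Theta_0$ onto its image.

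For any measurable $\varphi\ge0$, a change of variables now gives
$$\int_Z\varphi(\Phi^{-1}(z))\,dz=\sum_TN(T)\int_\Theta\varphi(\theta)\prod_{e\in T}\exp(\theta_e)1\{\theta_e<0\}\,d\theta.$$
In the term belonging to $T$, use the entries on $T$ as coordinates. The product is then the joint density of the variables $\ln U_e$. Taking $\varphi=1$ shows that $Z$ has volume $\tau$, and division by $\tau$ gives the theorem. □

The value of the volume is classical [Shephard (1974)]. From now on the margins are uniform on $Z$ and are constructed from $T$ and the $U_e$ by (2.2).

The uniform distribution also has a counting interpretation. If $N$ and $t$ are integral, the margins of integer samples from the population $tN$ are the integer points of $tZ$, by total unimodularity. The proof shows that the set of full cells is locally constant on an open subset of $Z$ of full measure. Every probability concerning that set is therefore the limit, as $t\to\infty$, of the corresponding proportion of integer margins.

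**3. Overflow and full cells.** Let $P_0$ be the probability that no cell overflows, and let $d_w$ be the degree of vertex $w$ in $T$. Let $\mu_r$ be the largest product of $r$ positive integers with sum $D$. It is attained when the integers differ by at most 1.

THEOREM 3.1. *If all $mn$ entries of $N$ are positive, then*
$$P_0=(m+n-1)\,\mathbb E\prod_w\frac1{d_w},\tag{3.1}$$
*where the product is over all rows and columns. Consequently,*
$$\frac{m+n-1}{\mu_m\mu_n}\le P_0\le\frac{m+n-1}{mn},\tag{3.2}$$
*and neither bound can be improved for any $m$ and $n$. The lower bound also holds when $N$ has empty cells.*

PROOF. If $\theta<0$, then $x=N\exp\theta$ is also the classical fit, and no cell overflows. Conversely, suppose that $y=N\exp\theta'\le N$. Then $y=x(\theta')$, so almost surely $\theta=\theta'\le0$. Thus $P_0=\mathbb P(\theta<0)$.

Fix $T$ and a row $i_0$, and use the coordinates in which $\alpha_{i_0}=0$. By (2.2), their conditional density is
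$$\exp\Big(\sum_id_i\alpha_i+\sum_jd_j\beta_j\Big)$$
on the set where $\theta_e<0$ for all $e\in T$. Consider the event that $\alpha_i+\beta_j<0$ for every pair $(i,j)$ and that $\alpha_{i_0}$ is the largest $\alpha_i$. Up to a null set, it is the orthant on which all $D$ coordinates are negative. Its conditional probability is therefore $d_{i_0}/\prod_wd_w$.

The row degrees sum to $D$, so summing over $i_0$ gives (3.1). If some cells are empty, the event still implies $\theta<0$, and (3.1) holds with $\ge$.

A product of positive integers $d_i$ is at least $1+\sum(d_i-1)$. Hence the product of the row degrees lies between $n$ and $\mu_m$. Similarly, the product of the column degrees lies between $m$ and $\mu_n$. This gives (3.2).

For the complete bipartite graph we have the classical identity [see Moon (1970)]
$$\sum_T\prod_iu_i^{d_i-1}\prod_jv_j^{d_j-1}=\Big(\sum_iu_i\Big)^{n-1}\Big(\sum_jv_j\Big)^{m-1}.\tag{3.3}$$
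It shows that any positive row and column degrees, each summing to $D$, belong to some tree. Take a tree with extremal degrees, and let $N$ equal 1 on this tree and $\varepsilon$ elsewhere. As $\varepsilon\to0$, the random tree equals the chosen one with probability tending to 1. Both bounds are therefore approached. □

For positive square tables, (3.2) reads
$$(2n-1)/4^{n-1}\le P_0\le(2n-1)/n^2.$$
When $n=2$ the bounds coincide. The classical method thus handles exactly three quarters of the feasible margins, whatever the four population counts.

For a cell $e$, let $\gamma_e$ be the path in $T$ from its row to its column, and write its length as $L_e=2\ell_e+1$. Let $g=|X|-D$ be the number of degrees of freedom of a table with fixed margins.

THEOREM 3.2. *For every $e\in X$,*
$$\mathbb P(e\textit{ is full})=\frac12-\frac12\,\mathbb E\left[4^{-\ell_e}\binom{2\ell_e}{\ell_e}\right].\tag{3.4}$$
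*The expected number of full cells lies between $g/4$ and $g/2$.*

PROOF. Condition on $T$ and write $\ell=\ell_e$. The entry $\theta_e$ is the alternating sum of the entries along $\gamma_e$. It is therefore a sum of $\ell$ standard exponential variables minus a sum of $\ell+1$ others, all independent.

So $\mathbb P(\theta_e>0\mid T)$ is the probability that one Poisson process has its $(\ell+1)$st arrival before an independent copy has its $\ell$th. This happens when the first process supplies more than $\ell$ of the first $2\ell$ arrivals, which gives (3.4).

The conditional probability is 0 for $e\in T$. For each of the $g$ other cells we have $\ell\ge1$, and it lies in $[1/4,1/2)$. □

**4. The rate of convergence.** Define the asymptotic rate by
$$\varrho=\limsup_{l\to\infty}\,\max_e|p_l(e)-x_e|^{1/l}.$$
Geometric convergence of dual coordinate methods of this kind is well known [Luo and Tseng (1992)], with a rate that depends on the margins. Theorem 2.1 lets us bound the distribution of the rate.

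Let $\sigma$ be the largest correlation between a function of the row and a function of the column under the distribution $N/N_{++}$. Connectedness implies that $\sigma<1$.

THEOREM 4.1. *For every $t>0$,*
$$\mathbb P\left(1-\varrho<\frac{1-\sigma^2}{t}\right)\le\frac4t\sum_{e\in X}\mathbb EL_e^2\le\frac{4mn(m+n-1)^2}{t}.\tag{4.1}$$

PROOF. We may assume that $\theta\in\Theta_0$. Put $S=S(\theta)$, so that $T\subset S$. By induction, $\lambda_ls_l=N\exp\theta^l$ with $\theta^l\in\Theta$, and $p_l=x(\theta^l)$. Since $p_l\to x$, we have $\theta^l\to\theta$ on $S$ and hence on all of $X$. One cycle of the algorithm is a map $\theta^l\mapsto\theta^{l+1}$ that fixes $\theta$. It is smooth near $\theta$, by the implicit function theorem applied to the normalizing constant. Let $J$ be its derivative at $\theta$.

Give tables the inner product $\langle\xi,\eta\rangle=\sum_ex_e\xi_e\eta_e$, with norm $\|\cdot\|$. Let $P_R$ and $P_C$ be the orthogonal projections onto functions of the row and functions of the column, and let $Q_R$ and $Q_C$ be the complementary projections. For $\xi\in\Theta$, put $\eta=1_S\xi$ and $|\xi|=\|\eta\|$. This is a norm on $\Theta$, and $\varrho$ is at most the corresponding operator norm $|J|$.

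A perturbation $\xi$ of $\theta$ changes $\ln x$ by $\eta$, to first order. The two scalings turn this change into $Q_CQ_R\eta$. Hence $J\xi$ is obtained from $\xi-\eta+Q_CQ_R\eta$ by subtracting its $x$-weighted mean over $S$. Since $\xi-\eta$ vanishes on $S$,
$$|J\xi|^2\le\|Q_CQ_R\eta\|^2=|\xi|^2-\Delta,\qquad\Delta=\|P_R\eta\|^2+\|P_CQ_R\eta\|^2.\tag{4.2}$$

Let $\|\cdot\|_N$ be the norm with weights $N_e$. It dominates $\|\cdot\|$. Write $\xi=\xi_R+\xi_C$, a function of the row plus a function of the column, where $\xi_C$ has $N$-weighted mean 0. The definition of $\sigma$ gives $\|\xi\|_N^2\ge(1-\sigma^2)\|\xi_C\|_N^2$. Also,
$$|\xi|^2=\langle\eta,\xi\rangle=\langle P_R\eta,\xi\rangle+\langle P_CQ_R\eta,\xi_C\rangle.$$
By the Cauchy–Schwarz inequality,
$$|\xi|^4\le\Delta\,(\|\xi\|^2+\|\xi_C\|^2)\le2\Delta\|\xi\|_N^2/(1-\sigma^2).\tag{4.3}$$

We compare $\|\xi\|_N$ with $|\xi|$ by the usual path argument. For $f\in T$, let
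$$c_f=\sum_{e:\,f\in\gamma_e}L_eN_e/N_f,\qquad M=\max_{f\in T}c_f/U_f.$$
Since $\xi_e^2\le L_e\sum_{f\in\gamma_e}\xi_f^2$, and $x_f=N_fU_f$ on $T$,
$$\|\xi\|_N^2\le\sum_{f\in T}c_fN_f\xi_f^2\le M|\xi|^2.$$
With (4.2) and (4.3), this gives $|J|^2\le1-(1-\sigma^2)/(2M)$. Hence $1-\varrho\ge(1-\sigma^2)/(4M)$. The probability in (4.1) is thus at most
$$\mathbb P(4M>t)\le\frac4t\,\mathbb E\sum_{f\in T}c_f.$$

To compute this expectation, consider the triples $(T,e,f)$ with $f\in\gamma_e$. Let $T'$ be obtained from $T$ by removing $f$ and inserting $e$. The map $(T,e,f)\mapsto(T',f,e)$ is an involution on these triples. It satisfies $N(T)N_e/N_f=N(T')$ and $L_e(T)=L_f(T')$. Therefore
$$\sum_TN(T)\sum_{f\in T}c_f=\sum_{T'}N(T')\sum_{f\in X}L_f(T')^2.$$
This proves the first inequality in (4.1), and $L_e\le D$ gives the second. □

**5. Large tables.** Consider a sequence of populations with $k=m+n\to\infty$. We assume that, for a fixed $c>0$,
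$$\min(m,n)\ge ck\quad\text{and}\quad c\le N_{ij}\le1\ \text{ for all }i,j.\tag{5.1}$$
Multiplying $N$ by a constant does not affect the distribution of $\theta$, so the second condition only bounds the ratios of cell sizes. Put
$$\nu=4N_{++}^2\Big/\Big(\sum_iN_{i+}^2+\sum_jN_{+j}^2\Big).$$
This number is of order $k$. We use Theorem 1.1 of Archer and Shalev (2024).

THEOREM 5.1 (Archer and Shalev). *Consider graphs on $k\to\infty$ vertices, with edge weights in $[0,1]$ and with all weighted degrees at least a fixed positive multiple of $k$. Suppose that they converge in cut distance to a connected graphon $\Gamma$, and put $\kappa=\int(\int\Gamma(u,v)\,dv)^2du\,/(\iint\Gamma)^2$. Give the random tree its uniform measure and its graph distance multiplied by $(\kappa/k)^{1/2}$. Then it converges in distribution, in the Gromov–Hausdorff–Prokhorov sense, to the Brownian continuum random tree.*

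Under (5.1), every subsequence has a further subsequence that converges to a graphon, by compactness of the space of graphons. The limit is connected, since it dominates $c$ times a complete bipartite graphon. Along this subsequence $k/\nu\to\kappa$. Hence, for independent uniform vertices $W_1,\dots,W_r$,
$$\big(\nu^{-1/2}\operatorname{dist}_T(W_q,W_{q'})\big)_{q,q'\le r}\longrightarrow(\delta_{qq'})_{q,q'\le r}\tag{5.2}$$
in distribution. The limit is the exchangeable array of distances between random points of the continuum tree, and $\mathbb P(\delta_{12}>t)=\exp(-t^2/2)$. We need to distinguish rows from columns, so we extend (5.2) slightly.

LEMMA 5.1. *Assume (5.1). Then (5.2) holds for any random $r$-tuples, independent of $T$, whose point probabilities are at most $Ck^{-r}$ for a fixed $C$.*

PROOF. Adjoin two independent uniform vertices to the tuple. We show that, under a suitable coupling, replacing $W_r$ by an independent uniform vertex $W'$ changes the distances by $O_P(1)$. Replacement preserves the bound on point probabilities, so we can then replace all $r$ vertices in turn.

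Let $T_0$ be the subtree spanned by the vertices other than $W_r$. By (5.2) and the bound on point probabilities, $T_0$ has $O_P(k^{1/2})$ vertices and, with probability tending to 1, contains neither $W_r$ nor $W'$. It contains the path between the adjoined vertices, so its numbers of rows and of columns both tend to infinity in probability.

By Wilson's (1996) algorithm, given $T_0$, the branch from a vertex to $T_0$ is the loop erasure of the $N$-weighted random walk from that vertex, stopped on reaching $T_0$. All transition probabilities between rows and columns are of order $1/k$. A step from a column can be realized by jumping to a uniform row with probability $c$ and using a residual distribution otherwise. We can therefore construct the walks from $W_r$ and $W'$ as two initial segments of length $O_P(1)$, followed by a common independent walk from a uniform row.

With probability tending to 1, the initial segments avoid $T_0$. With probability tending to 1, the common walk also reaches $T_0$ before it meets either segment, because at each step the ratio of the two hitting probabilities tends to infinity. On these events the two loop erasures end at the same vertex of $T_0$, and their lengths differ by at most the total length of the segments. □

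We also need a stability estimate of a known type [see Eckstein and Nutz (2022)]. We include the short proof.

LEMMA 5.2. *Let $c\le N_{ij}\le1$ for all $i,j$. Let $y$ and $\hat y$ be tables of total 1 obtained from $N$ by positive row and column scalings. If their margins differ by $\varepsilon$ in $\ell^1$, then $\sum_e|y_e-\hat y_e|\le C\sqrt\varepsilon$, where $C$ depends only on $c$.*

PROOF. Write $y_{ij}=N_{ij}u_iv_j$ with $v_+=1$. Then $cu_i\le a_i\le u_i$, so $1\le u_+\le1/c$ and $cv_j\le b_j\le v_j/c$. Thus $y_{ij}=N_{ij}a_ib_j\phi_i\psi_j$, with all $\phi_i$ and $\psi_j$ in $[c,1/c]$. Write $\hat y$ in the same way, and put $y'_{ij}=N_{ij}a_ib_j\hat\phi_i\hat\psi_j$.

Then $\sum|y'-\hat y|=O(\varepsilon)$, so the margins of $y'$ and $y$ differ by $O(\varepsilon)$. Since $\ln(y/y')$ is a bounded function of the row plus a bounded function of the column,
$$\sum_e\frac{(y_e-y_e')^2}{y_e+y'_e}\le\sum_e(y_e-y'_e)\ln(y_e/y'_e)=O(\varepsilon).$$
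The Cauchy–Schwarz inequality gives $\sum|y-y'|=O(\sqrt\varepsilon)$. □

THEOREM 5.2. *Assume (5.1), and let the margins be uniform on $Z$.*

(i) *For an independent, uniformly chosen cell $e$, the variable $\nu^{-1/4}\theta_e$ converges in distribution to $\sqrt R\,G$. Here $\mathbb P(R>t)=\exp(-t^2/2)$ and $G$ is an independent standard normal variable.*

(ii) *The empirical distribution of the $mn$ pairs $(x_e/N_e,\,y_e/N_e)$ converges weakly, in probability, to the distribution of*
$$\big(1\{U+V>1\},\ 2UV\big),$$
*where $U$ and $V$ are independent and uniform on $(0,1)$.*

(iii) *The proportions of cells that are full, that overflow, and that overflow without being full converge in probability to $1/2$, $(1-\ln2)/2$ and $0$, respectively.*

PROOF. Give row $i$ the height $h_i=\alpha_i$ and column $j$ the height $h_j=-\beta_j$, so that $\theta_{ij}=h_i-h_j$. The heights are almost surely distinct. Given $T$, the difference $h_w-h_{w'}$ is an alternating sum of the independent variables $\ln U_e$ along a path. Its mean is $0$ or $\pm1$, and its variance is $\operatorname{dist}_T(w,w')$.

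Take a tuple as in Lemma 5.1, independent also of the $U_e$. It spans $O_P(\nu^{1/2})$ edges, so Lyapunov's central limit theorem applies conditionally on the tree and the tuple. The differences $\nu^{-1/4}(h_{W_q}-h_{W_{q'}})$ converge jointly to an array that, given $(\delta_{qq'})$, is centered Gaussian with variances $\delta_{qq'}$. Taking a uniform row and a uniform column proves (i).

The limiting array is exchangeable, and its off-diagonal entries are almost surely nonzero. Each ordering of the $r$ heights therefore has limiting probability $1/r!$. It follows that
$$k^{-r}\sum_{w_1,\dots,w_r}\big|\mathbb P(h_{w_1}<\dots<h_{w_r})-1/r!\big|\to0.\tag{5.3}$$
Indeed, if (5.3) failed, then along a subsequence a fixed positive proportion of the tuples would have deviations of one sign bounded away from 0. The uniform distribution on those tuples would contradict the limit $1/r!$. Thus, in averages over tuples with bounded nonrandom weights, we may treat the order of the heights as uniformly random.

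Let $\rho_w=(\text{rank of }h_w-\tfrac12)/k$. Up to $O(1/k)$, this is the average of $1\{h_{w'}<h_w\}$ over $w'$. By (5.3), for each positive integer $q$, the mean of $m^{-1}\sum_i\rho_i^q$ tends to $1/(q+1)$ and its second moment tends to $1/(q+1)^2$. The same holds for columns. So the empirical distribution of the pairs $(\rho_i,1-\rho_j)$ converges in probability to that of $(U,V)$.

Cell $(i,j)$ is full exactly when $\rho_i>\rho_j$. By (i), $|\theta_e|\to\infty$ in probability for a uniform cell. Hence
$$\sum_{i,j}\big|x_{ij}-N_{ij}1\{\rho_i>\rho_j\}\big|=o_P(k^2).\tag{5.4}$$

To find the classical fit, consider
$$\frac1n\sum_jN_{ij}\big(1\{h_j<h_i\}-\rho_i\big)\quad\text{and}\quad\frac1n\sum_jN_{ij}\big(\rho_j-\tfrac12\big).\tag{5.5}$$
Expand their mean squares and average over $i$. Up to $O(1/k)$, we obtain averages, with bounded weights, of the expectations of
$$\big(1\{h_j<h_i\}-1\{h_w<h_i\}\big)\big(1\{h_{j'}<h_i\}-1\{h_{w'}<h_i\}\big)$$
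and
$$\big(1\{h_w<h_j\}-\tfrac12\big)\big(1\{h_{w'}<h_{j'}\}-\tfrac12\big).$$
For a uniformly random order of distinct vertices both expectations vanish, because exchanging $j$ and $w$ reverses the sign. By (5.3), both quantities in (5.5) tend to 0 in mean square, on average over $i$.

Now put $\hat y_{ij}=2N_{ij}\rho_i(1-\rho_j)$. By (5.4) and (5.5), both $a_i$ and $\hat y_{i+}$ equal $N_{i+}\rho_i$, apart from errors whose absolute values sum to $o_P(k^2)$. In the same way, both $b_j$ and $\hat y_{+j}$ are approximated by $N_{+j}(1-\rho_j)$. The total of $\hat y$ is of order $k^2$ with probability tending to 1. Normalizing $y$ and $\hat y$ and applying Lemma 5.2, we obtain
$$\sum_{i,j}\big|y_{ij}-2N_{ij}\rho_i(1-\rho_j)\big|=o_P(k^2).$$
Together with (5.4), this proves (ii).

The curves $U+V=1$ and $2UV=1$ have probability 0, so the proportions in (iii) converge to the corresponding probabilities. We have $\mathbb P(U+V>1)=1/2$ and
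$$\mathbb P(2UV>1)=\int_{1/2}^1\Big(1-\frac1{2u}\Big)du=\frac{1-\ln2}2.$$
Finally, $2UV>1$ implies $U+V>\sqrt2>1$. □

**6. Example.** Table 1 is Winkler's population. It has 18 nonempty cells, so $g=9$. For his margins, cells $(1,3)$ and $(3,1)$ overflow and only $(1,3)$ is full.

TABLE 1
*Population array of Winkler (1990)*

| | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| 1 | 0 | 4 | 7 | 0 | 1 |
| 2 | 10 | 8 | 0 | 0 | 16 |
| 3 | 2 | 0 | 0 | 47 | 85 |
| 4 | 6 | 4 | 3 | 78 | 157 |
| 5 | 0 | 38 | 26 | 67 | 451 |

Here $\ell_e\le4$, so (3.4) shows that the expected number of full cells under uniform margins lies between $2.25$ and $9\cdot93/256<3.27$. Theorem 3.1 gives $P_0\ge9/256$.

For comparison, no positive $5\times5$ population has $P_0>9/25$. If all 25 counts are equal, (3.3) shows that the row degrees and the column degrees, each reduced by 1, are independent multinomial vectors with four trials and five equally likely classes. Formula (3.1) then gives $P_0=9(331/3750)^2\approx0.070$.

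The formula is also easily evaluated for the positive $2\times4$ population formed by rows 4–5 and columns 2–5 of Table 1. A spanning tree joins exactly one column $j$ to both rows, with probability proportional to $N_{4j}N_{5j}/(N_{4j}+N_{5j})$. Each other column independently chooses one row, with probability proportional to the cell count. The quantity $D/\prod_wd_w$ is $5/8$ if these three columns choose the same row and $5/12$ otherwise.

TABLE 2
*The random tree for rows 4–5 and columns 2–5*

| Column joined to both rows | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Probability | 0.0228 | 0.0169 | 0.2269 | 0.7333 |
| Conditional probability that the other columns choose the same row | 0.3217 | 0.3233 | 0.6042 | 0.3801 |

By Table 2, the three columns choose the same row with probability $0.429$. Hence $P_0\approx5/12+(5/24)(0.429)\approx0.506$, and the upper bounds are needed for almost half of the feasible margins. Since $\ell_e=1$ for every cell outside the tree, the expected number of full cells is exactly $3/4$.
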